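\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of RIC Bounds for $\ell_q$-minimization with $0<q\leq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on restricted isometry constants (RICs) are a standard way to certify that $\ell_q$ minimization, $0<q\leq1$, recovers all $k$-sparse signals. Zhou, Kong, Luo and Xiu obtained a family of such bounds by adapting an argument of Cai and Zhang, which writes the tail of a null vector as a convex combination of sparse vectors and tunes a parameter in a quadratic identity. We replace both steps by rounding the tail to a single sign vector and estimating one inner product. This gives short, self-contained proofs of (i) exact recovery for every $q\in(0,1]$ when $\delta_{tk}<\sqrt{1-1/t}$ for some $t>1$, (ii) the main theorem of Zhou et al.\ for all values of its parameters, and (iii) their bound on $\delta_k$.
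\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing, which goes back to Donoho \cite{D} and to Cand\`es, Romberg and Tao \cite{CRT,CT}, asks when a sparse signal can be reconstructed from few linear measurements. Given $\Phi\in\mathbb{R}^{m\times n}$ and $y\in\mathbb{R}^m$, the sparsest signal consistent with the data solves the \emph{$\ell_0$ minimization}
\begin{equation}\label{l0}
\min~\|x\|_0\quad\text{s.t.}\quad\Phi x=y,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Since (\ref{l0}) is hard in general, it is often replaced by the \emph{$\ell_q$ minimization}
\begin{equation}\label{lq}
\min~\|x\|_q^q=\sum_i|x_i|^q\quad\text{s.t.}\quad\Phi x=y,
\end{equation}
which is convex for $q=1$ and nonconvex for $0<q<1$.

Fix an integer $1\leq k\leq n$, and call $x$ \emph{$k$-sparse} if $\|x\|_0\leq k$. We say that \emph{exact $\ell_q$ recovery} holds if every $k$-sparse $x$ is the unique minimizer of (\ref{lq}) with $y=\Phi x$. In that case $x$ is also the unique minimizer of (\ref{l0}). Indeed, a feasible $z$ with $\|z\|_0\leq\|x\|_0$ is $k$-sparse, so it too is the unique minimizer of (\ref{lq}), and $z=x$.

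The recovery conditions studied here use the following constants of Cand\`es and Tao \cite{CT}.

\begin{Definition}
For a positive integer $N$, the RIC $\delta_N$ is the least $\delta\geq0$ such that
\[
\big|\,\|\Phi x\|_2^2-\|x\|_2^2\,\big|\leq\delta\|x\|_2^2\quad\text{whenever }\|x\|_0\leq N.
\]
For real $N>0$ we put $\delta_N=\delta_{\lceil N\rceil}$.
\end{Definition}

\noindent The rounding convention is the one used in \cite{CZ,ZKLX}. Clearly $\delta_N$ is nondecreasing in $N$.

Sufficient conditions for $q=1$ include $\delta_{2k}<\sqrt2-1$ in \cite{C} and $\delta_{2k}<4/\sqrt{41}$ in \cite{AS}. Cai and Zhang \cite[Theorem 1.1 and Remark 2.2]{CZ} reached $\delta_{tk}<\sqrt{(t-1)/t}$ for any $t>1$, and showed that this is sharp for $t\geq4/3$. Their threshold has since been carried over to the robust null space property \cite{RV} and to the LASSO \cite{Z}. For $0<q\leq1$, Zhou, Kong, Luo and Xiu \cite{ZKLX} combined the method of \cite{CZ} with a new inequality between $\ell_1$ and $\ell_q$ norms. Their main theorem gives, for example, $\delta_{2k}<0.5547$ for $q<\frac12$ and $k\geq2$. Bounds that improve as $q$ decreases, at orders above $2k$, appear in \cite{SX}.

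Gribonval and Nielsen \cite{GN} proved that exact $\ell_1$ recovery implies exact $\ell_q$ recovery. As we shall see, the main theorem of \cite{ZKLX} can therefore be deduced from \cite{CZ} and \cite{GN}, and this is the shortest route through existing proofs that we know. It leaves all the difficulty inside the theorem of Cai and Zhang, which is exactly the case $q=1$. Their proof decomposes the points of a polytope into sparse vectors by induction, averages a quadratic identity over the decomposition, and tunes a parameter. A simpler proof has to simplify this core. The present paper does three things.

(i) It proves that $\delta_{tk}<\sqrt{(t-1)/t}$ gives exact $\ell_q$ recovery for all $q\in(0,1]$, with no decomposition, induction, averaging or tuned parameter. The RIC is applied to a single pair of vectors.

(ii) It derives the main theorem of \cite{ZKLX} in full, by checking that its hypothesis implies the one in (i).

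(iii) It obtains the bound of \cite{ZKLX} on $\delta_k$ from the same lemmas.

The contribution lies in the proofs, since the statements follow from the literature above. None of the proofs relies on a cited result.

Section II states three elementary lemmas. Sections III and IV contain the results on $\delta_{tk}$ and on $\delta_k$. Section V compares the argument with the earlier ones, and Section VI contains all proofs.

\section{Key Lemmas}

For an index set $S$, let $h_S$ agree with $h$ on $S$ and vanish on the complement $S^c$. The first lemma removes $q$ from the problem. It is the usual null space argument, followed by the comparison of Gribonval and Nielsen \cite{GN}.

\begin{Lemma}\label{null}
If exact $\ell_q$ recovery fails for some $q\in(0,1]$, then there is $h\neq0$ with $\Phi h=0$ and
\[
\|h_{S^c}\|_1\leq\|h_S\|_1,
\]
where $S$ indexes $k$ entries of $h$ of largest magnitude.
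\end{Lemma}

The second is the standard polarization estimate; see, e.g., \cite{C,DLBB}. It matters here that the two supports may overlap.

\begin{Lemma}\label{polar}
If $|\supp a\cup\supp w|\leq N$, then
\[
|\langle a,w\rangle-\langle\Phi a,\Phi w\rangle|\leq\delta_N\|a\|_2\|w\|_2.
\]
\end{Lemma}

The third rounds a vector to a sparse sign vector without increasing a given linear functional. It is the classical greedy rule for the fractional knapsack problem \cite{Da}, with unit weights.

\begin{Lemma}\label{round}
Let $b,v\in\mathbb{R}^n$, and let $r\geq0$ be an integer. If $\|b\|_\infty\leq1$ and $\|b\|_1\leq r$, then there is an $r$-sparse $u\in\{0,\pm1\}^n$ with $\supp u\subseteq\supp b$ and $\langle v,u\rangle\leq\langle v,b\rangle$.
\end{Lemma}

\section{Main Results on $\delta_{tk}$ with $t>1$}

We first give a condition that does not involve $q$.

\begin{Theorem}\label{main}
If $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$, then exact $\ell_q$ recovery holds for every $q\in(0,1]$.
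\end{Theorem}

The main theorem of \cite{ZKLX} is phrased with three auxiliary functions. For $0<q<1$ put $L=\lceil q^{q/(q-1)}k\rceil$ and
\[
g(q,k)=L^{1-1/q}k^{1/q}+\big(q^{\frac{q}{1-q}}-q^{\frac1{1-q}}\big)L,
\]
and put $g(1,k)=k$. For $t>1$ and $\theta>0$ let
\begin{align*}
\mu(t,\theta)&=\frac{\sqrt{(t+\theta-1)(t-1)}+1-t}{\theta},\\
\gamma(\rho,\theta)&=\frac{\rho-\rho^2}{\frac12-\rho+\rho^2\big(1+\frac{\theta}{2(t-1)}\big)}.
\end{align*}

\begin{Corollary}[{\cite[Theorem III.1]{ZKLX}}]\label{source}
Let $q\in(0,1]$ and $\theta=g(q,k)/k$. Suppose that
\begin{equation}\label{cond}
\delta_{g(q,k)(t-1)+k}<\gamma(\mu(t,\theta),\theta)
\end{equation}
for some $t>1$. Then exact $\ell_q$ recovery holds. In particular, any $k$-sparse minimizer of $(\ref{lq})$ is the unique solution of $(\ref{l0})$. With $t=1+(\tau-1)/\theta$ and $\tau>1$, condition $(\ref{cond})$ reads
\begin{equation}\label{condtau}
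\delta_{\tau k}<\gamma\Big(\mu\Big(1+\frac{\tau-1}{\theta},\theta\Big),\theta\Big).
\end{equation}
\end{Corollary}

\begin{Remark}
The proof shows that $\theta\geq1$ and that the right side of $(\ref{condtau})$ equals $\sqrt{(\tau-1)/(\tau-1+\theta^2)}$. Theorem \ref{main} replaces $\theta$ by $1$, so it is strictly stronger whenever $g(q,k)>k$. For instance, the bounds $0.5547$ and $0.6782$ on $\delta_{2k}$ in \cite{ZKLX} both become $1/\sqrt2$.
\end{Remark}

\section{Main Results on $\delta_k$}

The same lemmas give the second theorem of \cite{ZKLX}. For $k\geq2$ set
\[
\kappa=\frac{k}{\sqrt{\lfloor k/2\rfloor\lceil k/2\rceil}}=
\begin{cases}2,&k\text{ even},\\ 2k/\sqrt{k^2-1},&k\text{ odd}.\end{cases}
\]

\begin{Theorem}\label{low}
If $k\geq2$ and $\delta_k<1/(1+\kappa)$, then exact $\ell_q$ recovery holds for every $q\in(0,1]$.
\end{Theorem}

The hypothesis of \cite[Theorem IV.1]{ZKLX} is $\delta_k<1/(1+\kappa\lceil g(q,k)\rceil/k)$. It implies ours because $g(q,k)\geq k$; see (\ref{amgm}) below. For odd $k$ neither bound is optimal, since $\delta_k<1/3$ suffices for all $k\geq2$ by \cite{CZ1} and \cite{GN}.

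\section{Concluding Remarks}

The proof of Theorem \ref{main} keeps one device of Cai and Zhang \cite{CZ}: the large entries of the tail of a null vector are moved into its head $a$. In \cite{CZ} and \cite{ZKLX}, the remaining tail is then written as a convex combination of sparse vectors $u$, over which one averages
\[
\big\|\Phi\big((\tfrac12-\mu)a-\tfrac\mu2u\big)\big\|_2^2-\tfrac14\|\Phi(a+\mu u)\|_2^2.
\]
This expression equals $-\mu(1-\mu)\langle\Phi a,\Phi(a+u)\rangle$, which explains both of our savings. First, the inner product can be estimated directly, so $\mu$ is unnecessary. Second, it is affine in $u$, so one greedily chosen $u$ does the work of the whole decomposition. Lemma \ref{round} is the dual counterpart of the polytope lemma of \cite{CZ}, but its proof is a single chain of inequalities, and we never pass back to the decomposition. The norm inequality, the block partition of the tail and the monotonicity lemma of \cite{ZKLX} are not needed either.

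Two further ideas have precedents. Pairing $\Phi h$ with the image of its head is classical \cite{C}, and Xu and Xu \cite{XX} combined it with a convex decomposition. Letting the diagonal and off-diagonal terms share one RIC, as happens in (\ref{key}) below, is in the spirit of Andersson and Str\"omberg \cite{AS}.

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{null}}\\
There are a $k$-sparse $x$ and a vector $z\neq x$ with $\Phi z=\Phi x$ and $\|z\|_q^q\leq\|x\|_q^q$. Put $h=z-x$ and $T=\supp x$. Since $|\cdot|^q$ is subadditive,
\[
\|h_{T^c}\|_q^q=\|z\|_q^q-\|z_T\|_q^q\leq\|x\|_q^q-\|z_T\|_q^q\leq\|h_T\|_q^q.
\]
The inequality between the outer terms persists when $T$ is replaced by $S$, because $|T|\leq k$. If $h_{S^c}=0$ we are done. Otherwise scale $h$ so that $\min_{i\in S}|h_i|=1$. Then $|h_i|\geq1$ on $S$ and $|h_i|\leq1$ off $S$, so
\[
\|h_{S^c}\|_1\leq\|h_{S^c}\|_q^q\leq\|h_S\|_q^q\leq\|h_S\|_1,
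\]
as required. \qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{polar}}\\
We may assume $\|a\|_2=\|w\|_2=1$. With $Q(x)=\|x\|_2^2-\|\Phi x\|_2^2$, the left side is $\frac14|Q(a+w)-Q(a-w)|$. This is at most $\frac14\delta_N(\|a+w\|_2^2+\|a-w\|_2^2)=\delta_N$. \qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{round}}\\
Let $B$ consist of $r$ indices in $\supp b$ with the largest values $|v_i|$, and let $c$ be the largest $|v_i|$ on the rest of $\supp b$. If $\|b\|_0\leq r$, take $B=\supp b$ and $c=0$ instead. In both cases $cr=c|B|$. Put $u_i=-\sgn v_i$ on $B$ and $u_i=0$ elsewhere. Then
\begin{align*}
-\langle v,b\rangle&\leq c\|b\|_1+\sum_i(|v_i|-c)|b_i|\\
&\leq cr+\sum_{i\in B}(|v_i|-c)=-\langle v,u\rangle,
\end{align*}
as required. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{main}}\\
Let $s=\lceil tk\rceil-k\geq1$, so that $\delta_{tk}=\delta_{k+s}$. Suppose that recovery fails. Take $h$ and $S$ from Lemma \ref{null}, with $h$ scaled so that $\|h_S\|_1=s$. Put
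\[
A=S\cup\{i:|h_i|>1\},\qquad a=h_A,\qquad b=h_{A^c}.
\]
Then $\|a\|_2^2\geq\|h_S\|_1^2/k=s^2/k$ and $\|b\|_\infty\leq1$. Moreover,
\[
\|b\|_1\leq\|h_{S^c}\|_1-|A\setminus S|\leq s-|A\setminus S|=:r.
\]
Lemma \ref{round} with $v=\Phi^T\Phi a$ gives an $r$-sparse $u\in\{0,\pm1\}^n$ that vanishes on $A$ and satisfies
\begin{equation}\label{obtuse}
\langle\Phi a,\Phi(a+u)\rangle\leq\langle\Phi a,\Phi(a+b)\rangle=\langle\Phi a,\Phi h\rangle=0.
\end{equation}
The vectors $a$ and $a+u$ are supported in a common set of at most $|A|+r=k+s$ indices. Also $\langle a,u\rangle=0$ and $\|u\|_2^2\leq s$. Hence (\ref{obtuse}) and Lemma \ref{polar} give
\begin{equation}\label{key}
\|a\|_2^2=\langle a,a+u\rangle\leq\delta_{k+s}\|a\|_2\sqrt{\|a\|_2^2+s}.
\end{equation}
Since $\|a\|_2^2\geq s^2/k$ and $s\geq(t-1)k$, it follows that
\[
\delta_{tk}^2\geq\frac{\|a\|_2^2}{\|a\|_2^2+s}\geq\frac{s}{s+k}\geq\frac{t-1}{t},
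\]
contrary to the hypothesis. \qed

\vspace{2mm}
\noindent\textbf{Proof of Corollary \ref{source}}\\
It only remains to simplify the constants. First, $\theta\geq1$. This is clear for $q=1$. For $q<1$, the weighted arithmetic--geometric mean inequality gives
\begin{align}
g(q,k)&=q\big(q^{-1}L^{1-1/q}k^{1/q}\big)+(1-q)\big(q^{\frac q{1-q}}L\big)\nonumber\\
&\geq\big(q^{-q}L^{q-1}k\big)\big(q^qL^{1-q}\big)=k.\label{amgm}
\end{align}
Next put $d=\sqrt{(t-1)/(t-1+\theta)}$, so that $\theta/(t-1)=d^{-2}-1$. Then
\[
\mu:=\mu(t,\theta)=\frac{d^{-1}-1}{d^{-2}-1}=\frac{d}{1+d}.
\]
Thus $\mu=d(1-\mu)$, and
\[
\gamma(\mu,\theta)=\frac{2\mu(1-\mu)}{(1-\mu)^2+\mu^2/d^2}=d.
\]
As $\theta\geq1$, condition (\ref{cond}) yields
\[
\delta_{tk}\leq\delta_{g(q,k)(t-1)+k}<d\leq\sqrt{(t-1)/t},
\]
and Theorem \ref{main} applies. Finally, $t=1+(\tau-1)/\theta$ gives $g(q,k)(t-1)+k=\tau k$, which turns (\ref{cond}) into (\ref{condtau}). It also gives $d^2=(\tau-1)/(\tau-1+\theta^2)$. \qed

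\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{low}}\\
Suppose that recovery fails. Take $h$ and $S$ from Lemma \ref{null}, now scaled so that $\|h_S\|_1=k$, and put $a=h_S$ and $b=h_{S^c}$. Then $\|b\|_1\leq k$, and $\|b\|_\infty\leq1$ because $S$ indexes the largest entries. Lemma \ref{round} with $v=\Phi^T\Phi a$ gives a $k$-sparse $u$ that vanishes on $S$ and satisfies both (\ref{obtuse}) and $\|u\|_2\leq\sqrt k\leq\|a\|_2$. Consequently
\begin{equation}\label{lowkey}
(1-\delta_k)\|a\|_2^2\leq\|\Phi a\|_2^2\leq|\langle\Phi a,\Phi u\rangle|.
\end{equation}

We bound the last term by reproving an estimate of Cai and Zhang \cite{CZ2}. Let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Choose, uniformly and independently, a $k_1$-subset $I$ of $S$ and a $k_2$-subset $J$ of a fixed $k$-set containing $\supp u$. Then $\mathbb{E}\,a_I=\frac{k_1}{k}a$ and $\mathbb{E}\|a_I\|_2^2=\frac{k_1}{k}\|a\|_2^2$, and likewise for $u_J$ with $k_2$. The vectors $a_I$ and $u_J$ have disjoint supports of total size at most $k$. By Lemma \ref{polar} and the Cauchy--Schwarz inequality,
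\begin{align*}
\frac{k_1k_2}{k^2}|\langle\Phi a,\Phi u\rangle|&=|\mathbb{E}\langle\Phi a_I,\Phi u_J\rangle|\\
&\leq\delta_k\frac{\sqrt{k_1k_2}}{k}\|a\|_2\|u\|_2.
\end{align*}
So $|\langle\Phi a,\Phi u\rangle|\leq\kappa\delta_k\|a\|_2^2$. Now (\ref{lowkey}) gives $1-\delta_k\leq\kappa\delta_k$, contrary to the hypothesis. \qed

\end{document}
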